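# The Regret Cost of Inference on the Optimal Value in Continuous Action Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dosing or pricing experiment is often run to learn how much the best personalized rule can achieve. We determine how much regret this knowledge costs in a nonparametric contextual bandit with continuous actions. Suppose contexts are $p$-dimensional, the optimal rule is $\beta$-Hölder, and each dose–response curve is strongly concave and $\gamma$-Hölder with $\gamma\ge3$. Put $x=p/\beta$ and $y=2/(\gamma-1)$. When $x+2y<4$, the minimax mean squared error for the optimal value, after $T$ rounds with regret budget $B$, is of order $T^{-1}+(TB)^{-4/(4+x+y)}$. This holds for every budget above a constant multiple of the minimax regret $T^{(2+x)/(4+x)}$. An oracle who knows the optimal rule can be matched to first order if and only if $x+2y<4$ and $B$ grows faster than both $T^{(2+x)/(4+x)}$ and $T^{(x+y)/4}$. No logarithmic factors are lost. The optimal design concentrates exploration on randomly chosen regions of the context space, at many resolutions. Exploring evenly across contexts requires a polynomially larger budget.

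## 1 Introduction

This paper asks whether a continuous action contextual bandit can attain minimax regret and also estimate the value of the optimal policy at the root-$T$ rate. When it cannot, we ask how much more regret is needed.

For discrete actions, adaptive weighting gives asymptotically normal estimates of the value of a fixed policy (Bibaut et al., 2021; Zhan et al., 2021). Luedtke and van der Laan (2016) give intervals for the optimal value, and Kong et al. (2020) show that in linear models it can be estimated before a good policy can be learned. Simchi-Levi and Wang (2023) find the trade-off between regret and estimation of a treatment effect. Ma, Cai and Wei (2026) extend that trade-off to general linear functionals, including point evaluation in Hölder bandits. The optimal value is a nonlinear functional, and their results do not cover it.

For continuous actions, our starting point is Kim, Santacatterina, Zabih, Mukherjee and Diaz (2026). They develop kernel-based inference for the value of a given policy, with mean squared error of order $T^{-4/5}$ at best, and they recommend jittering the greedy dose. Their regret lower bound is proportional to the suboptimality of the target, so it vanishes at the optimal policy. That policy is also unknown in practice. Without contexts, the maximum of a smooth curve can be estimated adaptively at the root-$T$ rate (Mokkadem and Pelletier, 2007; Belitser et al., 2012; Akhavan et al., 2020). Wu et al. (2022) prove a central limit theorem for it, using more jitter than regret minimization allows.

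Contexts change the problem because they raise the minimax regret above $\sqrt T$. For a Lipschitz optimal rule the rate is $T^{(2+p)/(4+p)}$ up to logarithms (Chen and Gallego, 2021); Akhavan et al. (2024) treat related classes. The average reward of any algorithm therefore has worst-case bias much larger than $T^{-1/2}$. To remove this bias, an algorithm must measure the value of improvements that it never finds.

To our knowledge, the regret cost of doing so was not known. We make four contributions.

1. We find the minimax error under a regret budget, up to constants, whenever $x+2y<4$. When $x+2y>4$, root-$T$ estimation is impossible at any budget.
2. We show that root-$T$ estimation is compatible with the minimax regret rate exactly when $x^2+xy+4y\le8$, within the range $x+2y<4$.
3. We give a necessary and sufficient condition on the budget for efficient estimation, with uniformly valid Wald intervals.
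4. We prove that evenly spread exploration is polynomially suboptimal throughout $x+2y<4$.

Several ingredients are borrowed. The telescoping over resolutions follows multilevel Monte Carlo (Giles, 2008; Giles and Goda, 2019). The pilot and the derivative estimates follow Kiefer and Wolfowitz (1952) and Polyak and Tsybakov (1990). The bias correction is a sample-split Taylor expansion, as in Koltchinskii and Li (2023). The lower bounds use the sign mixtures familiar from integral functionals (Birgé and Massart, 1995). The gain from concentrating a limited budget has an analogue in flash signaling over fading channels (Verdú, 2002).

## 2 Methods

**Setup and Notation.** In round $t$ a context $S_t\in[0,1]^p$ is drawn from $P_S$, independently of the history $\mathcal F_{t-1}$. The algorithm draws a dose $A_t\in[-1,1]$ from a history-dependent law $\pi_t(\cdot\mid S_t)$. It observes $R_t=\mu(S_t,A_t)+\xi_t$, where $\xi_t$ has mean zero and a conditional law depending only on $(S_t,A_t)$. The history includes past randomization, and $\mathbb E_S$ integrates over a fresh context. Define
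$$g^*(s)=\arg\max_a\mu(s,a),\qquad \Delta(s,a)=\mu(s,g^*(s))-\mu(s,a),\qquad \mathrm{Regret}_T=\sum_{t\le T}\Delta(S_t,A_t).$$
The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of all derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order.

Fix $p\ge1$, $\beta>0$, $\gamma\ge3$ and $L\ge2$. Let $\mathcal P$ be the class of environments satisfying the following conditions.

- **(REG1) Contexts.** $P_S$ has a density with values in $[1/L,L]$.
- **(REG2) Dose–response.** For every $s$, $\|\mu(s,\cdot)\|_{C^\gamma}\le L$ and $\partial_a^2\mu(s,\cdot)\le-1/L$.
- **(REG3) Optimal rule.** $|g^*|\le1/2$ and $\|g^*\|_{C^\beta}\le L$.
- **(REG4) Noise.** $\xi_t$ is conditionally sub-Gaussian with variance proxy $L$, and has conditional variance at least $1/L$.

The context density, baseline reward and curvature are unknown and need only be measurable in $s$. The algorithm knows $T$ and $(p,\beta,\gamma,L)$. Unless stated otherwise, constants depend only on $(p,\beta,\gamma,L)$ and $T$ is sufficiently large. Write
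$$x=\frac p\beta,\qquad y=\frac2{\gamma-1}\in(0,1],\qquad B_T^{\min}=T^{\frac{2+x}{4+x}},\qquad B_T^*=\max\Big\{B_T^{\min},\,T^{\frac{x+y}4}\Big\}.$$

**Objective.** The value of a rule $d$ is $V(d)=\mathbb E_S[\mu(S,d(S))]$, and our target is $V^*=V(g^*)$. An algorithm has *budget* $B$ if $\sup_{\mathcal P}\mathbb E[\mathrm{Regret}_T]\le B$. Our benchmark is
$$\hat V^{\rm or}_T=\frac1T\sum_{t\le T}\big(\mu(S_t,g^*(S_t))+\xi_t\big)=\frac1T\Big(\sum_{t\le T}R_t+\mathrm{Regret}_T\Big).\tag{1}$$
This is the average reward of an oracle who always plays $g^*$ and sees the same noise. A sequence of algorithms and estimators is *efficient* if $\sqrt T(\hat V_T-\hat V_T^{\rm or})\to0$ in probability, uniformly over $\mathcal P$.

**Design.** The design takes a stage length $n\le T/3$ and a depth $J\ge0$. At level $\ell$, partition $[0,1]^p$ into $K_\ell$ cubes, called cells, of side $h_\ell$, where
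$$h_\ell=\frac{2^{-\ell}}{\lceil n^{1/(4\beta+p)}\rceil},\qquad \delta_\ell=h_\ell^\beta,\qquad K_\ell=\delta_\ell^{-x}.$$
Thus $\delta_0\asymp n^{-1/(4+x)}$. For a small constant $\alpha>0$ and $0\le\ell\le J$, set
$$w_\ell=\max\Big\{\frac{\delta_\ell}{\delta_0},\frac{\delta_J}{\delta_\ell}\Big\}^\alpha,\qquad b_\ell=\Big(\frac{w_\ell\delta_J^2}{\delta_\ell}\Big)^{\frac1{\gamma-1}},\qquad \nu_\ell^2=\frac{K_\ell}{nw_\ell b_\ell^2},\qquad \lambda=\max\Big\{1,\frac1{n\delta_J^4}\Big\}.$$
With $W=\sum_\ell w_\ell\asymp1$, also set
$$N_\ell=\Big\lfloor\frac1{b_\ell^{2}}\min\Big\{\frac\lambda{\delta_\ell^2},\frac1{4LW\nu_\ell^2}\Big\}\Big\rfloor,\qquad \rho_\ell=\min\Big\{1,\frac{\delta_\ell^4+\nu_\ell^4}{w_\ell\delta_J^4K_\ell}\Big\}.$$
Here $\delta_J^2$ is the target accuracy, $w_\ell$ divides time and error among levels, and $b_\ell$ is the jitter width. Polynomials in $s$ always have degree at most $\lceil\beta\rceil-1$. The design has three stages.

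1. **Pilot.** In each level-0 cell, run stochastic gradient ascent over polynomial rules on the first $\lfloor n/(2LK_0)\rfloor$ arrivals (Appendix A.2). Call the resulting rule $\hat g$.
2. **Audit.** Once every pilot has finished, take $\ell=0,\dots,J$ in turn. Select each level-$\ell$ cell $Q$ independently with probability $\rho_\ell$, and let $Z_Q$ indicate selection. The next $N_\ell$ arrivals in each selected cell receive $\hat g(S_t)+b_\ell U_t$, with $U_t\sim\mathrm{Unif}[-1,1]$. The level ends when every cell has had $N_\ell$ arrivals.
3. **Exploitation.** Every other arrival, during or after these stages, receives $\hat g(S_t)$.

We analyze the design on an infinite sequence of rounds and run the first $T$.

**Estimator.** Let $g_\ell$ be the best rule that is polynomial on each level-$\ell$ cell. For a cell $Q$ at level $\ell\ge1$, the *gain* from refining it is
$$G_Q=\mathbb E_S\big[\mu(S,g_{\ell+1}(S))-\mu(S,g_\ell(S))\mid S\in Q\big].$$
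At level 0, use $\hat g$ in place of $g_0$. The gains telescope:
$$V(\hat g)+\sum_{\ell\le J}\ \sum_{Q\text{ at level }\ell}P_S(Q)\,G_Q=V(g_{J+1}).\tag{2}$$
Each selected cell gives a bias-corrected estimate $\hat G_Q$, defined in (A.4). Our estimator is
$$\hat V_T=\frac1{T-2n}\sum_{t>2n}\big(R_t+\hat\Lambda(S_t)\big),\qquad \hat\Lambda(s)=\sum_{\ell\le J}\ \sum_{Q\text{ at level }\ell}\mathbb I[s\in Q]\frac{Z_Q\hat G_Q}{\rho_\ell},$$
clipped to $[-2L,2L]$. If the audit has not ended by round $2n$, we report $0$.

### 2.1 Theoretical Results

We first control the tuning, the pilot, and the bias and variance of the correction. Results on mean squared error and asymptotic normality follow, and then the lower bounds. The three lemmas assume:

- **(ALG)** $x+2y<4$, $n$ is large, and $\delta_J\ge n^{-1/4}/\log n$.

Let $\sigma_\ell^2=1/(N_\ell b_\ell^2)$, which is the order of the variance of a slope estimate in a selected cell.

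**Lemma 1 (Tuning Regularity).** *There are $\alpha,\varepsilon>0$ such that the following hold, uniformly in $J$ and $\ell\le J$.*

*(a) Scales.* $\sigma_\ell^2\asymp\delta_\ell^2/\lambda+\nu_\ell^2$, *and*
$$\delta_0/b_\ell\le n^{-2\varepsilon},\qquad \sigma_\ell/b_\ell\le n^{-\varepsilon},\qquad \lambda\nu_\ell^4/K_\ell\le w_\ell\delta_J^4.$$

*(b) Cost.* $\ \sum_\ell\rho_\ell K_\ell N_\ell b_\ell^2\lesssim\lambda^2n\delta_0^2+\delta_J^{-(4+x+y)}/n$.

See Appendix A.1.

**Lemma 2 (Pilot).** *For a level-0 cell $Q$, let $e_Q=\sup_Q|\hat g-g^*|$. For each fixed integer $k\ge1$, $\mathbb E e_Q^{2k}\le C_k\delta_0^{2k}$. The event $\mathcal E=\{\max_Qe_Q\le n^\varepsilon\delta_0\}$ has probability $1-O(n^{-2})$. The gradient steps have total expected regret $O(n\delta_0^2)$.*

See Appendix A.2.

**Lemma 3 (Bias and Variance).** *For a level-$\ell$ cell, put $u_Q=\delta_\ell^2$ if $\ell\ge1$ and $u_Q=\delta_0^2+e_Q^2$ if $\ell=0$. In (a) and (b), condition on a pilot in $\mathcal E$ and on $Z_Q=1$.*

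*(a) Bias.* $0\le G_Q\lesssim u_Q$ *and* $|\mathbb E\hat G_Q-G_Q|\lesssim\sqrt{u_Q}\,b_\ell^{\gamma-1}+1/n$.

*(b) Variance.* $\mathbb V(\hat G_Q)\lesssim u_Q\sigma_\ell^2+\sigma_\ell^4$.

*(c) The full correction. Uniformly over $\mathcal P$,*
$$\mathbb E\Big[\mathbb I[\mathcal E]\big(V(\hat g)+\mathbb E_S\hat\Lambda-V^*\big)^2\Big]\lesssim\delta_J^4,\qquad \mathbb E\big[\mathbb I[\mathcal E]\,\mathbb E_S\hat\Lambda^2\big]\to0.$$

See Appendix A.3.

**Theorem 1 (Mean Squared Error).** *Suppose $x+2y<4$. There is a constant $C$ such that, for every $B\ge CB_T^{\min}$, some choice of $(n,J)$ has budget $B$ and satisfies*
$$\sup_{\mathcal P}\mathbb E(\hat V_T-V^*)^2\lesssim\frac1T+(TB)^{-\frac4{4+x+y}}.$$

See Appendix A.4.

**Theorem 2 (Asymptotic Normality).** *Suppose $x+2y<4$ and $B_T/B_T^*\to\infty$. Some choice of $(n,J)$, with $n=o(T)$, has budget $B_T$ and is efficient. If $\hat\sigma^2$ is the sample variance of $R_{2n+1},\dots,R_T$, then*
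$$\frac{\sqrt T(\hat V_T-V^*)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1)\quad\text{uniformly over }\mathcal P.$$

See Appendix A.5.

The next theorem shows that both results are sharp. It also treats algorithms that keep regret small at all contexts simultaneously. For these, define the *worst-context regret*
$$\overline{\mathrm{Regret}}_T=\sum_{t\le T}\operatorname*{ess\,sup}_s\int\Delta(s,a)\,\pi_t(da\mid s).$$

**Theorem 3 (Lower Bounds).** *Consider any algorithm and any estimator $\hat V$, and let $\mathrm{MSE}=\sup_{\mathcal P}\mathbb E(\hat V-V^*)^2$.*

*(a) Regret.* $\sup_{\mathcal P}\mathbb E[\mathrm{Regret}_T]\gtrsim B_T^{\min}$.

*(b) Estimation. If $x+2y<4$ and the algorithm has budget $B$, then*
$$\mathrm{MSE}\gtrsim\frac1T+(TB)^{-\frac4{4+x+y}}.$$
*If $x+2y>4$, then $\mathrm{MSE}\gtrsim T^{-1+c}$ for some $c>0$, whatever the budget.*

*(c) Efficiency. If an efficient sequence has budgets $B_T$, then $x+2y<4$ and $B_T/B_T^*\to\infty$.*

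*(d) Even exploration. If $x\le4$ and $\sup_{\mathcal P}\mathbb E[\overline{\mathrm{Regret}}_T]\le B$, then $\mathrm{MSE}\gtrsim B^{-8/(4+x)}$.*

See Appendix A.6.

### 2.2 Interpretation and Guidelines for Experimental Design

**When inference is free.** Suppose $x+2y<4$. By Theorems 1 and 3, the least budget for root-$T$ estimation is of order $B_T^*$. This equals the minimax regret rate exactly when
$$x^2+xy+4y\le8.$$
For $\gamma=3$ the condition is $p/\beta\le(\sqrt{17}-1)/2$. As $\gamma\to\infty$ the threshold tends to $\beta=p/\sqrt8$.

Efficiency is never available at the minimax regret rate. By (1), it requires the algorithm to know its own realized regret to within $o_P(\sqrt T)$. Any diverging factor above $B_T^*$ is enough for this, and no constant factor is.

**Why exploration should be concentrated.** Suppose the optimal dose is displaced by about $\pm\delta$, with independent signs, in each of $K=\delta^{-x}$ cells. This raises $V^*$ by order $\delta^2$. Let $I_j$ be the information collected about the sign in cell $j$. The evidence that any displacement exists is at most of order $\sum_jI_j^2$.

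Regret bounds $\sum_jI_j$ by order $\delta^2B$. The horizon bounds each $I_j$ by order $\delta^{2+y}T/K$. A sum of squares is largest when a few terms reach their cap, and this gives $\delta^{4+x+y}TB$. That is why the rate depends on the product $TB$. An even allocation gives only $\delta^{4+x}B^2$.

**The cost of even exploration.** By Theorem 3(d), root-$T$ estimation requires worst-context regret of order at least $T^{(4+x)/8}$. This exponent exceeds both exponents in $B_T^*$, because
$$\frac{4+x}8-\frac{2+x}{4+x}=\frac{x^2}{8(4+x)},\qquad \frac{4+x}8-\frac{x+y}4=\frac{4-x-2y}8.$$

Consider, for example, a greedy rule $\hat g_t$ with a jitter width and an exploration probability shared by all contexts. Kim et al. (2026) recommend this design for evaluating a given policy. Its expected worst-context regret is at most a constant times $\mathbb E[\mathrm{Regret}_T]+\sum_t\mathbb E\|\hat g_t-g^*\|_\infty^2$. That sum must reach order $T^{(4+x)/8}$ before any estimator of $V^*$ can attain the root-$T$ rate.

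*Table 1. Exponents of $T$ in the regret.*

| $\beta$ | $\gamma$ | $p$ | Minimax regret | Least budget for root-$T$ | Lower bound with even exploration |
|---|---|---|---|---|---|
| 1 | 3 | 1 | 3/5 | 3/5 | 5/8 |
| 2 | 3 | 3 | 7/11 | 7/11 | 11/16 |
| 3 | 4 | 7 | 13/19 | 3/4 | 19/24 |
| 1 | 9 | 3 | 5/7 | 13/16 | 7/8 |
| 2 | 3 | 5 | at least 9/13 | impossible | impossible |

### Recommendations

- *Randomize regions.* Use wide jitter in randomly selected cells and play the pilot dose exactly elsewhere.
- *Estimate the remaining gain.* Add the estimated gains to the average reward. The refined rules need not be learned in every cell.
- *Budget in advance.* Allow order $B_T^*$ for root-$T$ accuracy, and a slowly growing multiple of it for efficient intervals.

## 3 Conclusion

We determined the regret needed to estimate the optimal value at each attainable accuracy when $x+2y<4$. We also characterized when efficient estimation is possible, for every $p$, $\beta$ and $\gamma\ge3$. Attaining these limits requires uneven exploration across contexts.

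The results assume strong concavity and known smoothness. They are asymptotic, and we have not studied finite-sample performance. The exact estimation rate for $x+2y\ge4$ is not determined here.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Write $u\preceq v$ if $u\le n^{C\alpha}v$ for large $n$, with $C$ independent of $\alpha$. By (ALG), $w_\ell^{-1}\preceq1$, $\lambda\preceq1$ and $\delta_J^{-1}\preceq n^{1/4}$. Also $b_\ell^{\gamma-1}\le\delta_J$, so $b_\ell\to0$ uniformly.

**(a) Scales.** First,
$$(\delta_0/b_\ell)^{\gamma-1}\le\frac{\delta_0^\gamma}{w_\ell\delta_J^2}\preceq n^{\frac12-\frac\gamma{4+x}}.$$
The exponent is negative because
$$4+x<8-2y=2\gamma-\frac{2(\gamma-2)(\gamma-3)}{\gamma-1}\le2\gamma.$$

Second, since $b_\ell^2=(w_\ell\delta_J^2/\delta_\ell)^y$,
$$\frac{\nu_\ell^2}{b_\ell^2}=\frac{\delta_\ell^{2y-x}\delta_J^{-4y}}{nw_\ell^{1+2y}}\preceq\delta_\ell^{2y-x}n^{y-1}.$$
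If $x\ge2y$, the right side is $\preceq n^{(x+2y)/4-1}$. If $x<2y$, it is at most $\delta_0^{2y-x}$. Both are negative powers of $n$.

Third,
$$\frac{\lambda\nu_\ell^4}{K_\ell w_\ell\delta_J^4}=\frac{\lambda}{w_\ell^2n\delta_J^4}\cdot\frac{\nu_\ell^2}{b_\ell^2}\preceq\frac{\nu_\ell^2}{b_\ell^2}.$$

For small $\alpha$, all three quantities are therefore polynomially small. The argument of the floor in $N_\ell$ then diverges, which gives $\sigma_\ell^2\asymp\delta_\ell^2/\lambda+\nu_\ell^2$. Part (a) follows for small $\varepsilon$.

**(b) Cost.** The definitions of $\rho_\ell$ and $N_\ell$ give
$$\rho_\ell K_\ell N_\ell b_\ell^2\lesssim\frac{\lambda\delta_\ell^2+\nu_\ell^2}{w_\ell\delta_J^4}=\frac{\lambda\delta_\ell^2}{w_\ell\delta_J^4}+\frac{\delta_\ell^{y-x}\delta_J^{-4-2y}}{nw_\ell^{2+y}}.$$
Since $w_\ell\ge(\delta_\ell/\delta_0)^\alpha$ and $\delta_J^{-4}\le\lambda n$, the first terms sum to $O(\lambda^2n\delta_0^2)$.

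If $x>y$, take $3\alpha<x-y$ and use $w_\ell\ge(\delta_J/\delta_\ell)^\alpha$. The second terms are then bounded by a geometric series with sum $O(\delta_J^{-(4+x+y)}/n)$.

If $x\le y$, each second term is $\preceq n^{y/2}\le n^{1/2}$, and there are $O(\log n)$ of them. For small $\alpha$ their sum is $O(n\delta_0^2)$, because $(2+x)/(4+x)>1/2$. ∎

### A.2 Proof of Lemma 2

**1. Approximation.** Extend each $\mu(s,\cdot)$ to $\mathbb R$ by holding its second derivative constant beyond each endpoint. That derivative is $L$-Lipschitz and lies in $[-L,-1/L]$, so
$$\Delta(s,a)\asymp(a-g^*(s))^2.\tag{A.1}$$
On a level-$\ell$ cell, the Taylor polynomial of $g^*$ has uniform error $O(\delta_\ell)$. By (A.1), the best polynomial $g_\ell$ is within $O(\delta_\ell)$ of it in the conditional $L^2$ norm. On polynomials, this norm is equivalent to the sup norm, uniformly over cells, by (REG1). Hence
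$$\|g_\ell-g^*\|_\infty\lesssim\delta_\ell,\qquad V^*-V(g_\ell)\lesssim\delta_\ell^2.\tag{A.2}$$
In particular $|g_\ell|\le3/4$ for large $n$, so the extension does not affect $g_\ell$.

**2. The algorithm.** For a cell $Q$, let $\phi^\circ(s)$ list the monomials in coordinates mapping $Q$ to the unit cube. Let $\phi(s)\in\mathbb R^D$ list the corresponding monomials on the $2^p$ children of $Q$, each multiplied by the indicator of its child. Scale both vectors by a constant so that their Euclidean norms are at most 1. By (REG1), there is a known $\kappa>0$ such that both have conditional second moment matrices at least $L\kappa I$.

Fix a level-0 cell. The function $F^\circ(\theta)=\mathbb E_S[\mu(S,\theta^\top\phi^\circ(S))\mid S\in Q]$ is $\kappa$-strongly concave. Its maximizer $\theta_Q$ lies in the compact convex set $\Theta=\{\theta:\sup_Q|\theta^\top\phi^\circ|\le3/4\}$.

Start at $\theta_1=0$. At the $i$th arrival, draw a uniform sign $U$, put $z_i=i^{-1/4}/4$, and play $\theta_i^\top\phi^\circ(S)+z_iU$. Update
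$$\theta_{i+1}=\mathrm{Proj}_\Theta\Big(\theta_i+\frac{v_i}{\kappa i}\Big),\qquad v_i=\frac{RU\phi^\circ(S)}{z_i}.$$
After $N=\lfloor n/(2LK_0)\rfloor\asymp\delta_0^{-4}$ steps, set $\hat g=\theta_{N+1}^\top\phi^\circ$ on $Q$.

**3. Moments.** Given the earlier steps, $v_i$ has mean $\nabla F^\circ(\theta_i)+O(z_i)$ and $m$th moment $O(i^{m/4})$ for each fixed $m$. With $d_i=\theta_i-\theta_Q$, strong concavity gives
$$d_i^\top\mathbb E[v_i\mid\theta_i]\le-\tfrac\kappa2|d_i|^2+Ci^{-1/2}.$$
Projection does not increase the distance to $\theta_Q$. Moreover,
$$|d+v|^{2k}\le|d|^{2k}+2k|d|^{2k-2}d^\top v+C_k\big(|d|^{2k-2}|v|^2+|v|^{2k}\big).$$
Therefore
$$\mathbb E|d_{i+1}|^{2k}\le\Big(1-\frac ki\Big)\mathbb E|d_i|^{2k}+C_ki^{-3/2}\,\mathbb E|d_i|^{2k-2}+C_ki^{-3k/2}.$$

We claim $\mathbb E|d_i|^{2k}\le C_k'i^{-k/2}$. This is trivial for $k=0$. If it holds for $k-1$, the last two terms above are $O(i^{-1-k/2})$. Induction on $i\ge k$ then proves it for $k$, using $(1+1/i)^{-k/2}\ge1-k/(2i)$. Compactness of $\Theta$ handles $i\le k$.

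Together with (A.2), this proves the moment bound on $e_Q$. Markov's inequality with large $k$, and a union bound over $K_0\le n$ cells, bound $\mathbb P(\mathcal E^c)$.

By (A.1), step $i$ has expected regret $O(i^{-1/2}+\delta_0^2)$. The total is $O(K_0(\sqrt N+N\delta_0^2))=O(n\delta_0^2)$. ∎

### A.3 Proof of Lemma 3

Fix a pilot in $\mathcal E$ and a selected cell $Q$ at level $\ell$. We omit the subscript on $b$, $N$ and $\sigma$. The rule classes are nested, so $G_Q\ge0$. Equations (A.1) and (A.2) give $G_Q\lesssim u_Q$.

**1. The gain as a functional.** Let $\mathbb B$ be the unit ball of $\mathbb R^D$. If $\ell\ge1$, let $\mathbb W$ be the subspace of those $\theta$ for which $\theta^\top\phi$ is a single polynomial on $Q$. If $\ell=0$, let $\mathbb W=\{0\}$. Define
$$\Phi(f)=\max_{\mathbb B}f-\max_{\mathbb B\cap\mathbb W}f,$$
$$F(\theta)=b^{-2}\,\mathbb E_S\big[\mu(S,\hat g(S)+b\theta^\top\phi(S))-\mu(S,\hat g(S))\mid S\in Q\big].$$
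The eigenvalues of $-\nabla^2F$ lie in $[\kappa,L]$. Since $\hat g$ is a polynomial on $Q$, the maximizers of $F$ over $\mathbb R^D$ and $\mathbb W$ correspond to the two rules compared in $G_Q$. By (A.2) and Lemma 1(a), both maximizers have norm $O(n^\varepsilon\delta_0/b)=O(n^{-\varepsilon})$. They lie in $\mathbb B$, so $G_Q=b^2\Phi(F)$.

**2. Stability.** Suppose $f_1,f_2$ are $(\kappa/2)$-strongly concave on $\mathbb B$ and $f_1-f_2$ is $z$-Lipschitz. We claim
$$\big|\sqrt{\Phi(f_1)}-\sqrt{\Phi(f_2)}\big|\le z/\sqrt\kappa.\tag{A.3}$$
Let $\theta_i$ maximize $f_i$ on $\mathbb B$, and let $\theta'$ maximize $f_2$ on $\mathbb B\cap\mathbb W$. Strong concavity gives $|\theta_2-\theta'|^2\le4\Phi(f_2)/\kappa$. It follows that
$$\begin{aligned}\Phi(f_1)&\le f_1(\theta_1)-f_1(\theta')\\&\le\Phi(f_2)-\tfrac\kappa4|\theta_1-\theta_2|^2+z|\theta_1-\theta_2|+z|\theta_2-\theta'|\\&\le\big(\sqrt{\Phi(f_2)}+z/\sqrt\kappa\big)^2.\end{aligned}$$
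Exchanging $f_1$ and $f_2$ proves the claim.

**3. Smoothness.** Let $\|f\|$ be the supremum over $\mathbb B$ of $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$. Let $\mathcal V$ be the finite-dimensional space of polynomials in $\theta$ of degree at most $q=\lceil\gamma\rceil-1$. Let $\mathcal K\subset\mathcal V$ be the compact set of forms $-\theta^\top H\theta/2$ with the eigenvalues of $H$ in $[\kappa,L]$.

A polynomial at distance less than $\kappa/4$ from $\mathcal K$ is $(3\kappa/4)$-strongly concave on $\mathbb B$. Both of its maximizers have norm at most $1/3$. By the implicit function theorem, $\Phi$ is infinitely differentiable on this neighborhood. Multiplying by a cutoff gives a fixed, smooth, compactly supported $\Psi:\mathcal V\to\mathbb R$ that equals $\Phi$ within distance $\kappa/8$ of $\mathcal K$.

**4. The estimator.** For $1\le j\le q$, let $H_j$ be the polynomial of degree at most $q$ satisfying $\mathbb E[H_j(U)U^i]=\mathbb I[i=j]$ for $0\le i\le q$, where $U\sim\mathrm{Unif}[-1,1]$. Each audited observation gives an element of $\mathcal V$,
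$$X(\theta)=b^{-2}R\sum_{j=1}^qH_j(U)\big(\theta^\top\phi(S)\big)^j.$$
These $N$ elements are i.i.d. Fix an integer $M\ge\max\{2,1/\varepsilon\}$. Form $M+1$ disjoint groups of size $\lfloor N/(M+1)\rfloor$, with means $\hat f_0,\dots,\hat f_M$. Define
$$\hat G_Q=b^2\sum_{j=0}^M\frac1{j!}\Psi^{(j)}(\hat f_0)\big[\hat f_1-\hat f_0,\dots,\hat f_j-\hat f_0\big].\tag{A.4}$$

**5. Smoothing bias.** Let $f=\mathbb EX$. Taylor's theorem gives
$$\mathbb E[RH_j(U)\mid S]=\frac{b^j}{j!}\partial_a^j\mu(S,\hat g(S))+O(b^\gamma).$$
Expanding $F$ and its first two derivatives in the same way yields $\|f-F\|\lesssim b^{\gamma-2}$.

We have $F(0)=0$ and $|\nabla F(0)|\lesssim n^{-\varepsilon}$, and $\nabla^2F$ varies by $O(b)$ on $\mathbb B$. Thus $f$ is at distance $o(1)$ from $\mathcal K$, and $\Psi=\Phi$ near $f$.

Put $G'=b^2\Phi(f)$. By (A.3), $|\sqrt{G'}-\sqrt{G_Q}|\lesssim b^{\gamma-1}$. Since $b^{\gamma-1}\le\delta_\ell\le\sqrt{u_Q}$,
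$$G'\lesssim u_Q,\qquad |G'-G_Q|\lesssim\sqrt{u_Q}\,b^{\gamma-1}.$$

**6. Sampling bias and variance.** Let $\tau=\sigma/b=1/(\sqrt Nb^2)\le n^{-\varepsilon}$ and $E=\max_i\|\hat f_i-f\|$. The Marcinkiewicz–Zygmund inequality and (REG4) give $\mathbb EE^k\le C_k\tau^k$ for each fixed $k\ge2$.

Given $\hat f_0$, the sum in (A.4) has mean equal to the order-$M$ Taylor polynomial of $\Psi$ about $\hat f_0$, evaluated at $f$. Hence $|\mathbb E\hat G_Q-G'|\lesssim\tau^{M+1}\le1/n$. This proves (a).

Expanding the terms $j=0,1$ about $f$ gives
$$b^{-2}\hat G_Q=\Psi(f)+\Psi'(f)[\hat f_1-f]+O(E^2+E^M).$$
By (A.3), $\|\Psi'(f)\|\lesssim\sqrt{\Phi(f)}$. Therefore
$$\mathbb V(\hat G_Q)\lesssim b^4\big(\Phi(f)\tau^2+\tau^4\big)=G'\sigma^2+\sigma^4,$$
which proves (b).

**7. Combining cells.** Given the pilot, the variables $Z_Q\hat G_Q$ are independent across cells and levels. Indeed, each level starts at a stopping time and uses a fixed number of subsequent arrivals in each cell, with fresh randomization. We also have $P_S(Q)\asymp1/K_\ell$ and, by Lemma 2, $\mathbb Eu_Q^2\lesssim\delta_\ell^4$.

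By (2), (A.2) and (a), the conditional bias of $V(\hat g)+\mathbb E_S\hat\Lambda$ has $L^2$ norm on $\mathcal E$ at most a constant times
$$\delta_J^2+\sum_\ell\big(\delta_\ell b_\ell^{\gamma-1}+1/n\big)=\delta_J^2(1+W)+(J+1)/n\lesssim\delta_J^2.$$

For the variance, note that
$$\mathbb V(Z_Q\hat G_Q/\rho_\ell)=\frac{\mathbb V(\hat G_Q)+(1-\rho_\ell)(\mathbb E\hat G_Q)^2}{\rho_\ell},\qquad |\mathbb E\hat G_Q|\lesssim u_Q.$$
On $\mathcal E$, the expected conditional variance from level $\ell$ is thus at most a constant times
$$\frac{\delta_\ell^2\sigma_\ell^2+\sigma_\ell^4+(1-\rho_\ell)\delta_\ell^4}{\rho_\ell K_\ell}.$$

- If $\rho_\ell<1$, the numerator is $O(\delta_\ell^4+\nu_\ell^4)$. The ratio is $O(w_\ell\delta_J^4)$ by the definition of $\rho_\ell$.
- If $\rho_\ell=1$, the numerator is $O(\delta_\ell^4/\lambda+\lambda\nu_\ell^4)$. Here $\delta_\ell^{4+x}/\lambda\le w_\ell/(n\lambda)\le w_\ell\delta_J^4$, and Lemma 1(a) bounds the other term.

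Summing over levels proves the first claim in (c).

Finally, the level-$\ell$ part of $\hat\Lambda$ has expected squared $L^2(P_S)$ norm, on $\mathcal E$, at most a constant times
$$(\delta_\ell^4+\nu_\ell^4)/\rho_\ell\le\delta_\ell^4+\nu_\ell^4+\delta_J^{4-x}.$$
This is polynomially small in $n$, and there are $O(\log n)$ levels. The triangle inequality proves the second claim. ∎

### A.4 Proof of Theorem 1

The first three steps hold for any $(n,J)$ satisfying (ALG).

**1. Duration.** In $n$ rounds, each level-0 cell expects at least twice the number of arrivals its pilot needs. In $\lfloor nw_\ell/W\rfloor$ rounds, each level-$\ell$ cell expects at least $2N_\ell$ arrivals. Moreover $N_\ell\ge(b_\ell/\sigma_\ell)^2\ge n^{2\varepsilon}$.

By Chernoff's inequality and a union bound, the audit ends by round $2n$ with probability $1-O(n^{-2})$. Let $\mathcal G\in\mathcal F_{2n}$ be the intersection of this event with $\mathcal E$.

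**2. Regret.** Consider a round that is not a gradient step, and let $Q$ be its level-0 cell. Its regret is $O(e_Q^2)$, plus $O(b_\ell^2)$ if it is jittered at level $\ell$. In such a round $e_Q$ was determined before $S_t$ was drawn. The first contribution therefore has expectation at most a constant times $\sum_QP_S(Q)\mathbb Ee_Q^2\lesssim\delta_0^2$. Lemmas 1 and 2 give
$$\mathbb E[\mathrm{Regret}_T]\lesssim T\delta_0^2+\lambda^2n\delta_0^2+\delta_J^{-(4+x+y)}/n.\tag{A.5}$$

**3. Error.** Write $\mathrm{avg}$ for the average over $2n<t\le T$. On $\mathcal G$, these rounds play $\hat g$ and are i.i.d. given $\mathcal F_{2n}$. Before clipping,
$$\hat V_T-V^*=\underbrace{\mathrm{avg}\,R_t-V(\hat g)}_{\rm(I)}+\underbrace{\mathrm{avg}\,\hat\Lambda(S_t)-\mathbb E_S\hat\Lambda}_{\rm(II)}+\underbrace{V(\hat g)+\mathbb E_S\hat\Lambda-V^*}_{\rm(III)}.\tag{A.6}$$
By (REG4) and Lemma 3(c), the second moments of these terms on $\mathcal G$ are $O(1/T)$, $o(1/T)$ and $O(\delta_J^4)$. Clipping cannot increase the error, and $\mathcal G^c$ contributes $O(n^{-2})$.

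**4. Tuning.** Take $n=\lfloor T/3\rfloor$. Let $J$ be the largest integer with
$$\delta_J\ge\max\big\{n^{-1/4},\,C'(TB)^{-1/(4+x+y)}\big\}.$$
We have $J\ge0$ for large $T$, since $TB\ge T^{3/2}$ and $4+x+y<\frac32(4+x)$. Now $\lambda=1$, so the right side of (A.5) is $O(B_T^{\min}+C'^{-(4+x+y)}B)$. For large $C$ and $C'$, the regret is at most $B$. The mean squared error is $O(T^{-1}+\delta_J^4)$, as claimed. ∎

### A.5 Proof of Theorem 2

**1. Tuning.** Put $\eta=\max\{1/\log T,(B_T^*/B_T)^{1/5}\}$, which tends to zero. Take $n=\lfloor\eta T\rfloor$, and let $J$ be the largest integer with $\delta_J^4\ge\eta/T$. Then (ALG) holds and $\lambda\lesssim\eta^{-2}$. By (A.5), the regret is $O(\eta^{-4}B_T^*)=o(B_T)$. Terms (II) and (III) of (A.6) are uniformly $o_P(T^{-1/2})$, and clipping is inactive with probability tending to one.

**2. Normality.** Given $\mathcal F_{2n}$, on $\mathcal G$, term (I) is a centered i.i.d. average. Its summands have variance at least $1/L$ and bounded fourth moments. The Berry–Esseen theorem applies uniformly. Chebyshev's inequality shows that the ratio of $\hat\sigma^2$ to their variance tends to one. Since $n=o(T)$, the stated limit follows.

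**3. Efficiency.** The variables $Y_t=\mu(S_t,g^*(S_t))-V^*+\xi_t$ are martingale differences with bounded variance. On $\mathcal G$,
$$\mathrm{(I)}=\mathrm{avg}\,Y_t-\mathrm{avg}\big[\Delta(S_t,\hat g(S_t))-\mathbb E_S\Delta(S,\hat g(S))\big].$$
The bracketed terms are conditionally i.i.d., centered, and bounded by $O(n^{2\varepsilon}\delta_0^2)=o(1)$. Their average is $o_P(T^{-1/2})$. Also,
$$\mathbb E\Big(\mathrm{avg}\,Y_t-\frac1T\sum_{t\le T}Y_t\Big)^2\lesssim\frac1{T-2n}-\frac1T=o(1/T).$$
Since $\hat V_T^{\rm or}-V^*=T^{-1}\sum_tY_t$, the sequence is efficient. ∎

### A.6 Proof of Theorem 3

**1. A family of environments.** Take uniform contexts and $\mathcal N(0,1)$ noise. Fix a nonzero smooth $\chi:\mathbb R^p\to[0,1]$ supported in $(0,1)^p$. Fix a smooth $\psi$ supported in $[-2,2]$, with $|\psi(u)|\le|u|$ everywhere and $\psi(u)=u$ on $[-1,1]$.

For $h$ the reciprocal of an integer, put $\delta=h^\beta$, $K=\delta^{-x}$ and $b=\delta^{1/(\gamma-1)}$, so that $b^2=\delta^y$. Any vanishing target for $\delta$ can be met up to a factor $1+o(1)$. Let $\chi_j$ be $\chi$ rescaled to the $j$th cube $Q_j$ of side $h$. For $\omega\in\{-1,0,1\}^K$, set
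$$g_\omega=c_0\delta\sum_j\omega_j\chi_j,\qquad \mu_\omega(s,a)=-\frac{a^2}2+g_\omega(s)\,b\,\psi(a/b).$$
We have $\|g_\omega\|_{C^\beta}\lesssim c_0$. The second term of $\mu_\omega$ has $C^\gamma$ norm in $a$ of order at most $c_0\delta b^{1-\gamma}=c_0$. For small $c_0\le1/2$, the function $\mu_\omega(s,\cdot)$ is therefore $\frac12$-strongly concave. Its maximizer is $g_\omega(s)$, because $|g_\omega|\le b$. All these environments lie in $\mathcal P$.

Let $P_\omega$ be the law of the experiment, and let $\bar P$ be the uniform mixture over $\omega\in\{-1,1\}^K$. Then $V^*=0$ under $P_0$. Under every component of $\bar P$, $V^*=c_1\delta^2$ with $c_1=c_0^2\int\chi^2/2$. Thresholding an estimator at the midpoint gives
$$\mathrm{TV}(P_0,\bar P)\le1/2\quad\Longrightarrow\quad\mathrm{MSE}\gtrsim\delta^4.\tag{A.7}$$

**2. An information bound.** Define
$$f_{jt}=c_0\delta\chi_j(S_t)\,b\,\psi(A_t/b),\qquad I_j=\sum_tf_{jt}^2,\qquad D_j=\sum_tf_{jt}(R_t+A_t^2/2).$$
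In each round, at most one $f_{jt}$ is nonzero, and $|f_{jt}|\le\delta\min\{|A_t|,2b\}$. The algorithm's kernels cancel from the likelihood ratio, so
$$\frac{dP_\omega}{dP_0}=\prod_j\exp\big(\omega_jD_j-\omega_j^2I_j/2\big).\tag{A.8}$$

Under $P_0$, $D_j$ is a martingale sum with conditionally Gaussian increments. Thus $\mathbb E_0D_j^2=\mathbb E_0I_j$, and the martingale Rosenthal inequality gives
$$\mathbb E_0D_j^4\lesssim\mathbb E_0I_j^2+\sum_t\mathbb E_0f_{jt}^4\lesssim\mathbb E_0I_j^2.$$
Since $\log\cosh z\ge z^2/2-z^4/12$ for all real $z$,
$$\mathrm{KL}(P_0\|\bar P)=\sum_j\mathbb E_0\big[I_j/2-\log\cosh D_j\big]\lesssim\sum_j\mathbb E_0I_j^2.\tag{A.9}$$

Let $n_j$ count the contexts in $Q_j$. Then $I_j\le4\delta^{2+y}n_j$. For every algorithm, this gives
$$\mathrm{KL}(P_0\|\bar P)\lesssim\delta^{4+2y}(T+T^2\delta^x).\tag{A.10}$$

Under $P_0$ we also have $\sum_jI_j\le2\delta^2\,\mathrm{Regret}_T$. Suppose $x<4$ and $\delta$ is at least a fixed multiple of $T^{-1/4}$. Then $T/K$ grows polynomially, and $\max_jn_j\le2T/K$ with probability $1-O(T^{-3})$. Bounding $\sum_jI_j^2$ by $(\max_jI_j)\sum_jI_j$ gives, for budget $B$,
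$$\mathrm{KL}(P_0\|\bar P)\lesssim\delta^{4+x+y}TB+o(1).\tag{A.11}$$

**3. Proof of (a).** Take $\delta\asymp T^{-1/(4+x)}$, so that $T\delta^2\asymp B_T^{\min}$ and $T\delta^4\asymp K$. Give $\omega$ the uniform prior on $\{-1,0,1\}^K$. Suppose the algorithm has budget $C_1B_T^{\min}$. Constants in this step may depend on $C_1$.

By (A.1), $A_t^2\lesssim\Delta(S_t,A_t)+\delta^2$. Hence
$$\mathbb E\sum_jI_j\lesssim\delta^2\big(\mathbb E[\mathrm{Regret}_T]+T\delta^2\big)\lesssim K.$$
Since $D_j=\omega_jI_j+\sum_tf_{jt}\xi_t$, we have $\mathbb E|D_j|\le\mathbb EI_j+\sqrt{\mathbb EI_j}$. Thus $\mathbb E\sum_j(I_j+|D_j|)\lesssim K$. By Markov's inequality, with probability at least $3/4$, at least half the cells satisfy $I_j+|D_j|\le C_2$. Call these cells *undecided*.

By (A.8), the coordinates of $\omega$ are independent given the data. In an undecided cell, each of the three values has posterior probability at least $c_2=e^{-2C_2}/3$.

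The realized regret is $\sum_jr_j(\omega_j)$, where the data determine
$$r_j(u)=\sum_{t:S_t\in Q_j}\Big[\frac{u^2c_0^2\delta^2\chi_j(S_t)^2}2+\frac{A_t^2}2-uf_{jt}\Big]\ge0,\qquad u\in\{-1,0,1\}.$$
Its second difference does not depend on the doses:
$$r_j(1)+r_j(-1)-2r_j(0)=c_0^2\delta^2\sum_t\chi_j(S_t)^2.$$
By Chernoff's inequality, with probability tending to one, this is at least $4l$ in every cell, for a deterministic $l\asymp\delta^2T/K$. Two of the three values of $r_j$ then differ by at least $2l$.

Let $\mathcal H$ be the event that this holds and at least half the cells are undecided. Then $\mathbb P(\mathcal H)\ge1/2$. On $\mathcal H$, the posterior mean regret is at least $c_2lK\gtrsim B_T^{\min}$. Taking $C_1=1$ proves (a), since an algorithm without that budget already satisfies the claim.

**4. Proof of (b).** The means $\mu_0$ and $\mu_0+T^{-1/2}$ give experiments at divergence $1/2$. Pinsker's inequality and the two-point argument yield $\mathrm{MSE}\gtrsim1/T$.

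Suppose $x+2y<4$. We may assume $(TB)^{-1/(4+x+y)}\ge T^{-1/4}$, since otherwise $1/T$ is the larger term. Take $\delta\sim c(TB)^{-1/(4+x+y)}$ with $c$ small; this tends to zero by (a). Then (A.11), Pinsker's inequality and (A.7) give the second term.

Suppose $x+2y>4$. For small $c>0$ and $\delta\sim T^{-(1-c)/4}$, the bound (A.10) tends to zero. Then (A.7) gives $\mathrm{MSE}\gtrsim T^{-1+c}$.

**5. Proof of (c).** Suppose an efficient sequence violates the conclusion. Along a subsequence, one of the following cases holds.

*Case 1: $B_T\le C_1B_T^{\min}$.* We use the Kolmogorov–Rogozin inequality (Esseen, 1968), in the following form. Suppose $m$ independent variables each put mass at most $1-c$ on every interval of length $l$. Then their sum puts mass at most $Cl'/(l\sqrt{cm})$ on every interval of length $l'\ge l$, where $C$ is universal.

On $\mathcal H$, apply this to the posterior laws of $r_j(\omega_j)$ in the undecided cells. Adding the other independent cells cannot increase the largest mass of an interval. We have
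$$l\sqrt K\asymp T\delta^{2+x/2}\asymp\sqrt T,\qquad l=o(\sqrt T).$$
So, for a small fixed $\eta>0$, every interval of length $2\eta\sqrt T$ contains $\mathrm{Regret}_T$ with posterior probability at most $1/2$.

The statistic $T\hat V-\sum_tR_t$ therefore misses $\mathrm{Regret}_T$ by more than $\eta\sqrt T$ with probability at least $1/4$, averaged over the prior. By (1), this contradicts efficiency.

*Case 2: either $x+2y\ge4$, or $x+2y<4$ and $B_T\le C_1T^{(x+y)/4}$.* Choose $\delta$ with $\delta^2\sqrt T\to v\in(0,1)$. In the first situation, (A.10) bounds the limiting divergence by $O(v^4)$. In the second, (A.11) bounds it by $O(v^{(4+x+y)/2})$. In both, Pinsker's inequality gives
$$\limsup_T\mathrm{TV}(P_0,\bar P)=o(v)\quad\text{as }v\downarrow0.$$

Efficiency implies that $\sqrt T\hat V$ converges in law to $\mathcal N(0,1)$ under $P_0$, and to $\mathcal N(c_1v,1)$ under $\bar P$. The limiting probabilities of $\{\hat V>0\}$ then differ by at least a constant times $v$. This is a contradiction for small $v$.

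**6. Proof of (d).** Define the predictable quantities
$$\bar r_t=\operatorname*{ess\,sup}_s\int\frac{a^2}2\,\pi_t(da\mid s),$$
using this formula in every environment. Under $P_0$ they sum to $\overline{\mathrm{Regret}}_T$. Thus $\mathcal D=\{\sum_t\bar r_t\le8B\}$ has $P_0$-probability at least $7/8$.

Modify the algorithm to play $0$ from the first round at which the running sum would exceed $8B$. For the modified algorithm, $f_{jt}^2\le\delta^2$ and, almost surely,
$$\sum_t\mathbb E_0[f_{jt}^2\mid\mathcal F_{t-1}]\le m:=16\delta^2B/K.$$
Splitting $I_j$ into this sum and a martingale gives $\mathbb E_0I_j^2\le2m^2+2\delta^2m$. By (A.9), the divergence for the modified algorithm is $O(\delta^{4+x}B^2+\delta^4B)$.

Expected worst-context regret dominates expected regret, so $B\to\infty$ by (a). Take $\delta\sim cB^{-2/(4+x)}$. Since $x\le4$, a small $c$ makes the total variation distance for the modified algorithm at most $1/8$.

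The two algorithms induce the same measures on $\mathcal D$. Hence, for the original algorithm and any event $E$,
$$\bar P(E)\ge\bar P(E\cap\mathcal D)\ge P_0(E\cap\mathcal D)-\tfrac18\ge P_0(E)-\tfrac14.$$
So $\mathrm{TV}(P_0,\bar P)\le1/4$, and (A.7) gives $\mathrm{MSE}\gtrsim B^{-8/(4+x)}$. ∎
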